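# Learning to Rank an Assortment from a Near-Linear Number of Customers

Claude

*Autonomous unpublished manuscript*

Ferreira, Parthasarathy, and Sekar (2022) showed that a retailer facing window shoppers can learn a ranking of $n$ products that hooks nearly half as many customers as the optimum, up to an additive error $\epsilon$, from $\tilde O(n^3/\epsilon^2)$ customers. We reduce this learning phase to $O((n/\epsilon)\log(n/\delta))$, where $\delta$ is the failure probability, and prove a matching lower bound. We then determine the best approximation factor available from a near-linear learning phase. In general it is $1/2$: any larger factor requires $\Omega(n^{4/3}/\epsilon)$ customers, even with unlimited computation. It rises to $1-1/e$ if attention spans are independent of preferences, or if the retailer may leave positions blank while learning. Any factor above $1-1/e$ requires $\Omega(n^3/\epsilon)$ customers.

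*Key words:* online learning, product ranking, sample complexity, lower bounds

## 1. Introduction

A retailer whose assortment changes every few weeks has a limited number of visitors from whom to learn a ranking. The length of the learning phase therefore matters as much as the quality of the final ranking.

We study this tradeoff in the model of Ferreira et al. (2022), henceforth FPS. Each customer inspects an unobserved number of top positions, her *first impression window*, and is *hooked* if she clicks on a product there. Preferences and windows may be arbitrarily correlated. The Threshold Acceptance Algorithm of FPS (their Theorem 4) attains the factor $1/(2+\alpha)$, with additive error $\epsilon$ and probability $1-\delta$, after
$$O\Big(\frac{n^3}{\epsilon^2}\,\log_{1+\alpha}\frac n\epsilon\,\log\frac n{\sqrt\delta}\Big)$$
customers. Their Theorem 3 gives $1-1/e$ when windows are independent of preferences, using $\tilde O(n^4/\epsilon^2)$ customers.

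We make three contributions. First, we attain both factors, up to any fixed slack, from $O((n/\epsilon)\log(n/\delta))$ customers. In the general model this length is optimal in $n$, $\epsilon$, and $\delta$, including the logarithm.

Second, we show that no algorithm with a near-linear learning phase improves on $1/2$, although $1-1/e$ is attainable offline in polynomial time. A first click reveals that a product attracted a customer. It does not reveal whether a later product would have hooked her anyway.

Third, we show that blank positions remove this obstacle. If they are allowed during learning, a near-linear number of customers yields the factor $1-1/e-\alpha$ under arbitrary correlation. Going beyond $1-1/e$ takes at least cubically many customers.

| Setting | Factor | Earlier length | This paper |
|---|---|---|---|
| General | $\frac12-\alpha$ | $\tilde O(n^3/\epsilon^2)$; $\tilde O(n^2/\epsilon)^\dagger$ | $\Theta(n\log n/\epsilon)$ |
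| General | $\frac12+\gamma$ | | $\Omega(n^{4/3}/\epsilon)$ |
| Independence | $1-\frac1e-\alpha$ | $\tilde O(n^4/\epsilon^2)$; $\tilde O(n^2/\epsilon)^\dagger$ | $O(n\log n/\epsilon)$ |
| Blanks | $1-\frac1e-\alpha$ | $O(n^4/\epsilon)^\dagger$ | $O(n\log^3 n/\epsilon)$ |
| Any of these | $1-\frac1e+\gamma$ | | $\Omega(n^3/\epsilon)$ |

**Table 1.** Length of the learning phase for fixed $\alpha,\gamma,\delta>0$. A dagger marks a consequence of the regret bounds discussed below.

### 1.1. Related Literature

**Connections to Product Ranking.** Asadpour et al. (2020) give an offline $(1-1/e)$-approximation, which is optimal in polynomial time unless P = NP. Online, Niazadeh et al. (2021) obtain $\frac12$-regret $\tilde O(n^{5/3}T^{2/3})$ over $T$ customers. Wan et al. (2023) obtain $(1-1/e)$-regret $\tilde O(n^{10/3}T^{2/3})$ by assuming a dummy product, which plays the role of our blank.

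**Connections to Learning Algorithms.** Radlinski et al. (2008) and Streeter and Golovin (2008) assign one learner to each position. With Exp3 (Auer et al. 2002) and the greedy analysis, this design costs $\tilde O(n)$ clicks per position, which gives the $\tilde O(n^2/\epsilon)$ entries in Table 1. Our first algorithm follows their design but shares each learner across a block of positions. The learner is the polynomial INF method of Audibert and Bubeck (2010), and Lemma 1 is a version of their first-order bound. Vial et al. (2022) remove the polynomial dependence on list length for independent clicks and a common window. Our cubic lower bound hides a good set through limited independence, as Simchowitz et al. (2016) do for exact identification.

**Connections to Online Submodular Optimization.** For a rank-$r$ matroid on $N$ elements, Wan and Zhang (2026) and Quinn and Aggarwal (2026) obtain $(1-1/e)$-regret $\tilde O((Nr^2)^{1/3}T^{2/3})$. The latter allow noisy feedback and obtain regret $O(Nr^2)$ at each fixed smaller factor. Ranking with blanks has $N=n^2$ and $r=n$, which gives the $O(n^4/\epsilon)$ entry. These results cover adversarial rewards and do not use the identity of the clicked product, whereas ours rely on it. For a common window, see Pasteris et al. (2024) and Nikolaou and Terzi (2026). Our second algorithm borrows from Pasteris et al. the observation that sampling with replacement makes a coverage objective concave.

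## 2. Model

A ranking is a permutation $\pi$ of $[n]$, $n\ge2$, and $\pi(i)$ is the rank of product $i$. Customers are drawn independently from an unknown distribution $\mathcal D$. Each has click probabilities $\boldsymbol p$, bias functions $\boldsymbol f$, and a window $k\in[n]$. If she has already clicked on the set $\chi$, she clicks on a viewed product $i$ with probability $p_i+f_i(\chi)\in[0,1]$. The bias is arbitrary except that $f_i(\emptyset)=0$. She leaves if she clicks on nothing in the top $k$ ranks.

Let $S$ contain each product $i$ independently with probability $p_i$, and say that the customer *likes* the products in $S$. Her first click is on the highest-ranked member of $S$, provided its rank is at most $k$. Every joint distribution of $(S,k)$ can arise in this way. Write
$$V(\pi)=\Pr\big(\pi(i)\le k\text{ for some }i\in S\big),\qquad \mathrm{OPT}=\max_\pi V(\pi),$$
and let $o_1,\dots,o_n$ be the products in the order of a fixed optimal ranking.

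**Definition 1.** A *$(\rho,\epsilon,\delta)$-learner of length $T$* is an algorithm that, for every $\mathcal D$, adaptively displays rankings to at most $T$ customers and returns a ranking $\tilde\pi$ with $V(\tilde\pi)\ge\rho\,\mathrm{OPT}-\epsilon$ with probability at least $1-\delta$.

We take $\alpha,\epsilon\in(0,1)$ and $\delta\le1/4$. To keep the bounds short, we assume $\alpha,\delta\ge2^{-n}$.

### 2.1. Model Discussion

As in FPS, the general problem is called OnAR. In *OnAR with Independence*, $k$ is independent of $\boldsymbol p$, and hence of $S$. In *OnAR with Blanks*, $\mathcal D$ is unrestricted, but a display in the learning phase may contain blanks. A blank occupies a rank and is never clicked. The returned ranking must always be a permutation.

Our algorithms use only first clicks and run in polynomial time. We treat real arithmetic and the solution of a monotone scalar equation as exact. Our lower bounds allow unlimited computation and observation of all clicks.

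## 3. Ranking by Blocks

Fix $\eta\in(0,1/2]$. Let $s_0=0$ and $s_j=\lfloor(1+\eta)s_{j-1}\rfloor+1$. Block $j$ is $I_j=\{s_{j-1}+1,\dots,s_j\}$, of size $B_j$. The sizes are nondecreasing and satisfy
$$B_j-1\le\eta s_{j-1}<B_j.\tag{1}$$
The first index $J$ with $s_J\ge n$ is $O(\eta^{-1}\log n)$. Ranks beyond $n$ are never displayed or seen. If $s(k)$ is the largest block endpoint not exceeding $k$, then $s(k)\ge k/(1+\eta)$.

Our algorithms maintain one distribution over products for each block. The next result says that the optimal ranking fits into this form with little loss and without moving any product down. We write $|u|=\sum_iu(i)$ and $u(S)=\sum_{i\in S}u(i)$.

**Proposition 1.** *There are vectors $u_1,\dots,u_J\in\mathbb R^n_{\ge0}$ with $|u_j|\le1$ such that, for every $r\in[n]$,*
$$\sum_jB_ju_j(o_r)=\frac1{1+\eta},\qquad\text{and}\qquad u_j(o_r)>0\ \text{ only if }\ s_j\le r.$$

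All proofs appear in Appendix A.

## 4. Online Assortment Ranking

Both algorithms produce random candidate rankings and finish with the same *selection step*. Draw $M=\lceil\eta^{-1}\ln(4/\delta)\rceil$ independent candidates, show each to $\lceil4(\eta\epsilon)^{-1}\ln(8M/\delta)\rceil$ customers, and return the one that hooks the most. This step uses $O(n\log(1/\delta)/(\eta^2\epsilon))$ customers.

### 4.1. Block Algorithm

For a score vector $G\in\mathbb R^n$, let $\beta=\sqrt n/\eta$ and define
$$y(i)=\frac{\beta^2}{(c-G(i))^2},\qquad x(i)=(1-\eta)y(i)+\frac\eta n,\tag{2}$$
where $c>\max_iG(i)$ is the unique number for which $|y|=1$.

**Algorithm 1: Block Algorithm**

1. Set $\eta=\alpha/16$, $T_0=\lceil8n(\eta J+\ln(4/\delta))/(\eta^2\epsilon)\rceil$, and $G_1=\dots=G_J=0$.
2. For each of $T_0$ customers:
   - Compute $x_j$ from $G_j$ by (2).
   - For $r=1,\dots,n$, independently draw $d_r\sim x_j$, where $r\in I_j$. Place $d_r$ at rank $r$. If it is already placed, use the smallest unplaced product instead.
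   - If the first click is at a rank $r\in I_j$ that displays $d_r$, add $1/x_j(d_r)$ to $G_j(d_r)$.
3. Run the selection step. To generate a candidate, choose one of the $T_0$ rounds uniformly and draw a fresh ranking from that round's distributions.

**Theorem 1.** *The Block Algorithm has length $O\big(\frac{n}{\alpha^2\epsilon}\log\frac n\delta\big)$. With probability at least $1-\delta$, its output satisfies:*

1. *$V(\tilde\pi)\ge(\frac12-\alpha)\mathrm{OPT}-\epsilon$ for general OnAR;*
2. *$V(\tilde\pi)\ge(1-\frac1e-\alpha)\mathrm{OPT}-\epsilon$ for OnAR with Independence.*

A block tests many products on each customer, yet receives at most one first click. Its learner therefore pays an additive cost of $O(n/\eta)$ clicks, whatever the size of the block, and there are only $O(\eta^{-1}\log n)$ blocks. Taking $\alpha$ proportional to $\epsilon$ gives the exact factors $1/2$ and $1-1/e$ with length $O(n\epsilon^{-3}\log(n/\delta))$.

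### 4.2. Shift Algorithm

Blanks let the retailer move a block down the page without changing the products that precede it. The clicks lost in this move come from customers whose windows end nearby. The next algorithm uses this comparison to estimate the gradient of a concave lower bound on the hook probability.

For each block $I_\ell$, let $r\mapsto r^+$ be the increasing map from $I_\ell$ onto a uniformly random $B_\ell$-element subset of $I_{\ell+1}$.

**Algorithm 2: Shift Algorithm**

Set $\eta=\alpha/7$, $\nu=\eta^4/(16Jn)$, and $T_0=\lceil32J^2n\ln n/(\eta^4\epsilon)\rceil$. Run the selection step, generating each candidate by an independent execution of the following procedure.

1. Start with uniform distributions $z_1,\dots,z_J$.
2. For each of $T_0$ customers:
   - Set $x_j=(1-\eta)z_j+\eta/n$ and $y_\ell=\sum_{j\le\ell}B_jx_j/s_\ell$.
   - Choose $(\ell,\sigma)$ uniformly from $[J]\times\{0,1\}$, and draw $d_1,\dots,d_{s_\ell}$ independently from $y_\ell$.
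   - Place $d_r$ at rank $r^+$ if $\sigma=1$ and $r\in I_\ell$, and at rank $r$ otherwise. Use blanks for repeated draws and unused ranks.
   - If the first click is on the draw $d_r=i$ with $r\in I_\ell$, set
   $$\hat g_j(i)=(-1)^\sigma\,\frac{2Jr}{B_\ell}\cdot\frac{B_j}{s_\ell\,y_\ell(i)}\qquad(j\le\ell).$$
   All other entries of $\hat g$ are zero.
   - Multiply each $z_j(i)$ by $e^{\nu\hat g_j(i)}$ and renormalize.
3. Choose a round uniformly. Fill each rank in $I_j$ with an independent draw from that round's $x_j$. Delete repetitions, close the gaps, and append the missing products.

**Theorem 2.** *For OnAR with Blanks, the Shift Algorithm is a $(1-\frac1e-\alpha,\epsilon,\delta)$-learner of length $O\big(\frac{n\log^3n}{\alpha^7\epsilon}\log\frac1\delta\big)$.*

## 5. Lower Bounds

We first show that the length in Theorem 1 cannot be reduced in the general model, however small a constant factor the retailer accepts.

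**Theorem 3.** *Fix $\rho\in(0,1]$. For $\epsilon\le\rho/4$ and sufficiently large $n$, every $(\rho,\epsilon,\delta)$-learner for OnAR has length $\Omega\big(\frac n\epsilon\log\frac n\delta\big)$, even with blanks.*

The factor $\log n$ arises because the hookable customers can be divided among logarithmically many window scales. Each scale needs order $n$ customers of its own.

The next result shows that the factor $1/2$ in Theorem 1 is also optimal.

**Theorem 4.** *For each $\gamma\in(0,\frac12]$ there are $c,\epsilon_0>0$ such that, for sufficiently large $n$ and $1/n\le\epsilon\le\epsilon_0$, every $(\frac12+\gamma,\epsilon,\frac14)$-learner for OnAR has length at least $c\,n^{4/3}/\epsilon$.*

The proof hides about $n^{2/3}$ products, each liked by its own group of impatient customers. All other products compete for one patient population. A hidden product loses clicks with rank because its customers leave. An ordinary product loses clicks at the same rate because its customers have already clicked elsewhere. The two kinds of product look almost identical, although ranking the hidden ones first nearly doubles engagement.

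The last result shows that $1-1/e$ is optimal in Theorems 1 and 2.

**Theorem 5.** *For each $\gamma\in(0,\frac1e]$ there is $c>0$ such that, for sufficiently large $n$ and $\epsilon\le\gamma/4$, every $(1-\frac1e+\gamma,\epsilon,\frac14)$-learner has length at least $c\,n^3/\epsilon$. This holds even with blanks, zero bias, and a known common window.*

## 6. Conclusion

For every fixed factor below $1/2$, the optimal learning phase for OnAR has length $\Theta((n/\epsilon)\log(n/\delta))$. The supremum of the factors attainable from $n^{1+o(1)}/\epsilon$ customers is exactly $1/2$ in general, and exactly $1-1/e$ with independence or with blanks.

We have not determined the optimal length for factors between $1/2$ and $1-1/e$ in general OnAR. The best dependence on $\alpha$ and the exact logarithmic factors in the two special settings also remain open.

## Appendix A: Proofs

### Proof of Proposition 1

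Let $(1+\eta)B_ju_j(o_r)$ be the length of
$$(r-1,r]\cap\big((1+\eta)s_{j-1},(1+\eta)s_j\big].$$
The intervals on the right are disjoint, cover $(0,n]$, and have lengths $(1+\eta)B_j$. This gives the stated sum and $|u_j|\le1$. A positive length implies $r>(1+\eta)s_{j-1}$, and so $r\ge s_j$. □

### Proof of Theorem 1

We use Lemmas 1–3, which follow this proof. In a given round, let $A_r$ be the set of products displayed in the top $r$ ranks, and define
$$g_r(i)=\mathbf 1\{k\ge r,\ S\cap A_{r-1}=\emptyset,\ i\in S\}.$$
This is nonincreasing in $r$ and is taken to be zero for $r>n$.

Rank $r$ triggers an update exactly when $g_r(d_r)=1$; both events fail if $d_r$ was already placed. Given the history, $d_r$ is independent of $(S,k,A_{r-1})$. Hence the increment of $G_j(i)$ has the same conditional mean as $\sum_{r\in I_j}g_r(i)$.

By the *average* of a quantity we mean its expectation given the preceding rounds, averaged over the $T_0$ rounds. Let $\bar g_r$ be the average of $g_r$, and let $h_j$ be the average probability of a first click in block $j$. Conditional on Step 2, a candidate has mean value $v=\sum_jh_j\le\mathrm{OPT}$.

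*Step 1: comparison with fixed vectors.* Fix deterministic vectors $u_j\ge0$ with $|u_j|\le1$, and put
$$\Gamma=\sum_j\sum_{r\in I_j}\langle u_j,\bar g_r\rangle,\qquad U=\sum_j|u_j|h_j\le v.$$
If block $j$ receives $N_j$ first clicks, Lemma 1 shows that the final scores satisfy
$$(1-3\eta)\sum_j\langle u_j,G_j\rangle\le\sum_j|u_j|N_j+\frac{2nJ}\eta.$$
Each customer makes at most one first click. The sum on the left therefore has increments in $[0,n/\eta]$, and the sum on the right has increments in $[0,1]$. Their conditional means add up to $T_0\Gamma$ and $T_0U$. Apply Lemma 2 to each with failure probability $\delta/4$. With probability at least $1-\delta/2$,
$$(1-4\eta)\Gamma\le(1+\eta)U+\frac{2n(\eta J+\ln(4/\delta))}{\eta^2T_0}\le(1+\eta)U+\frac\epsilon4.$$
Since $\eta\le1/16$, we have $(1-\eta)(1-4\eta)\ge1-5\eta\ge1/2$ and $(1+\eta)/(1-5\eta)\le1+12\eta$. Thus
$$\frac\Gamma{1-\eta}\le U+12\eta\,\mathrm{OPT}+\frac\epsilon2.\tag{3}$$

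*Step 2: general OnAR.* Use the vectors from Proposition 1. If the optimal ranking hooks a customer and the displayed ranking does not, then $g_r(o_r)=1$ for some $r$. Consequently,
$$\mathrm{OPT}-v\le\sum_r\bar g_r(o_r)=(1+\eta)\sum_{j,r}B_ju_j(o_r)\bar g_r(o_r)\le(1+\eta)\Gamma.$$
The last inequality holds because every nonzero term has $s_j\le r$, so that $B_j\bar g_r\le\sum_{r'\in I_j}\bar g_{r'}$. Now (3), $U\le v$, and $1+\eta\le1/(1-\eta)$ give
$$v\ge(\tfrac12-6\eta)\mathrm{OPT}-\epsilon/4.\tag{4}$$

*Step 3: OnAR with Independence.* Let $\psi_k$ be the probability of window $k$, and let $q_r=\sum_{k\ge r}\psi_k$. Let $F_r$ and $m_r(i)$ be the average probabilities of $\{S\cap A_r\ne\emptyset\}$ and $\{i\in S,\ S\cap A_{r-1}=\emptyset\}$. Put $\Delta_r=F_r-F_{r-1}\ge0$, $O_k=\{o_1,\dots,o_k\}$, and $F_k^*=\Pr(S\cap O_k\ne\emptyset)$. Independence and a union bound give
$$\bar g_r=q_rm_r,\qquad h_j=\sum_{r\in I_j}q_r\Delta_r,\qquad \mathrm{OPT}=\sum_k\psi_kF_k^*,\qquad m_r(O_k)\ge F_k^*-F_{r-1}.$$

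For $r\le s(k)$, take the usual greedy weights $w_{kr}=(1-1/k)^{s(k)-r}$, with $0^0=1$. For $s_j\le k$, let $\omega_{kj}=\min_{r\in I_j}w_{kr}$. By (1) and Bernoulli's inequality,
$$(1-\eta)w_{kr}\le\omega_{kj}\le w_{kr}\qquad(r\in I_j).$$
Choose
$$u_j=\frac1{q_{s_j}}\sum_{k\ge s_j}\psi_k\,\omega_{kj}\,\frac{\mathbf 1_{O_k}}k,$$
with $u_j=0$ if $q_{s_j}=0$. These vectors are deterministic and satisfy $|u_j|\le1$. Since $q_r\ge q_{s_j}$ on $I_j$,
$$\frac\Gamma{1-\eta}\ge\sum_k\psi_k\sum_{r\le s(k)}w_{kr}\frac{F_k^*-F_{r-1}}k.$$
Similarly, since $(1-|u_j|)q_{s_j}=\sum_{k\ge s_j}\psi_k(1-\omega_{kj})$,
$$v-U=\sum_j(1-|u_j|)h_j\ge\sum_k\psi_k\sum_{r\le s(k)}(1-w_{kr})\Delta_r.$$

Add these two inequalities. For fixed $k$, write $R_r=F_k^*-F_r$. Then $R_{r-1}/k-\Delta_r=R_r-(1-1/k)R_{r-1}$, so the coefficient of $\psi_k$ telescopes to
$$F_{s(k)}+R_{s(k)}-(1-1/k)^{s(k)}R_0=\big(1-(1-1/k)^{s(k)}\big)F_k^*.$$
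Because $s(k)\ge k/(1+\eta)$, this is at least $(1-1/e-\eta)F_k^*$. Together with (3),
$$v\ge(1-1/e-13\eta)\mathrm{OPT}-\epsilon/2.\tag{5}$$

Lemma 3 turns (4) and (5) into the two guarantees. The length follows from $\eta J=O(\log n)$. □

**Lemma 1.** *Let $\eta\le1/2$. Start from $G=0$ and make $N$ updates, each adding $1/x(i)$ to some coordinate $G(i)$, where $x$ is the current vector (2). Then $(1-3\eta)\max_iG(i)\le N+2n/\eta$.*

*Proof.* Define
$$\Psi(G)=\min_{c>\max_iG(i)}\Big\{c+\beta^2\sum_i\frac1{c-G(i)}\Big\}.$$
The minimizer is the $c$ of (2). Also $\Psi(0)=2n/\eta$ and $\Psi(G)\ge\max_iG(i)$.

Consider an update of size $z=1/x(i)$, and write $y=y(i)$ and $d=c-G(i)=\beta/\sqrt y$. Since $x(i)\ge2\sqrt{\eta(1-\eta)y/n}$, we have $z/d=\eta z\sqrt{y/n}\le1/2$. Keeping $c$ fixed shows that $\Psi$ increases by at most
$$\frac{yz}{1-z/d}\le yz\Big(1+\frac{2z}d\Big)\le yz\Big(1+\eta yz+\frac{\eta z}n\Big)\le\frac1{(1-\eta)^2}+\frac{\eta z}{(1-\eta)n}.$$
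Here we used $2\sqrt{y/n}\le y+1/n$ and $yz\le1/(1-\eta)$.

Let $G^*$ be the largest final score. The update sizes sum to at most $nG^*$, so
$$G^*\le\frac{2n}\eta+\frac N{(1-\eta)^2}+\frac{\eta G^*}{1-\eta}.$$
Multiplying by $(1-\eta)^2$ and rearranging gives $(1-\eta)(1-2\eta)G^*\le N+2n/\eta$. □

**Lemma 2.** *Let $X_1,\dots,X_T\in[0,c]$ be adapted, let $\mu$ be the sum of their conditional means, and let $\eta\in(0,1]$. Each of the following holds with probability at least $1-\delta'$:*
$$\sum_tX_t\ge(1-\eta)\mu-\frac c\eta\ln\frac1{\delta'},\qquad \sum_tX_t\le(1+\eta)\mu+\frac c\eta\ln\frac1{\delta'}.$$

*Proof.* Scale to $c=1$. For $|\lambda|\le1$ and $X\in[0,1]$, we have $e^{\lambda X}\le1+(\lambda+\lambda^2)X$. Hence $\exp(\lambda\sum_tX_t-(\lambda+\lambda^2)\mu)$ has expectation at most one. Apply Markov's inequality with $\lambda=\pm\eta$. □

**Lemma 3.** *If a candidate has mean value $v$, the selection step returns a ranking of value at least $v-3\eta\,\mathrm{OPT}-\epsilon/2$ with probability at least $1-\delta/2$.*

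*Proof.* Values lie in $[0,\mathrm{OPT}]$, so a candidate has value at least $v-\eta\,\mathrm{OPT}$ with probability at least $\eta$. The probability that no candidate does is at most $(1-\eta)^M\le\delta/4$. By Lemma 2, except with probability $\delta/4$, every empirical hook rate is within $\eta\,\mathrm{OPT}+\epsilon/4$ of its mean. Choosing the empirical best loses at most twice this amount. □

### Proof of Theorem 2

For distributions $x=(x_1,\dots,x_J)$, define $y_\ell$ as in Algorithm 2 and let
$$\Phi(x)=\mathbb E\sum_{\ell\le J}\frac1{B_\ell}\sum_{r\in I_\ell}\mathbf 1\{r\le k<r^+\}\,\big[1-(1-y_\ell(S))^r\big].$$
This function is nonnegative and concave.

Let $\varphi_\ell$ be the fraction of $I_\ell$ inside the window $k$. Averaging over the map $r\mapsto r^+$, the terms with index $\ell$ have total weight $\varphi_\ell-\varphi_{\ell+1}$. Thus a customer with $k\in I_\ell$ gives weight $\varphi_\ell$ to index $\ell$, weight $1-\varphi_\ell$ to index $\ell-1$, and no weight to other indices.

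*Step 1: rounding.* Fix $(S,k)$ with $k\in I_\ell$, and put $\varphi=\varphi_\ell$ and $Q_\ell=\prod_{j\le\ell}(1-x_j(S))^{B_j}$. The independent draws in Step 3 of the algorithm fail to hook her with probability
$$Q_{\ell-1}^{1-\varphi}Q_\ell^{\varphi}\le(1-\varphi)Q_{\ell-1}+\varphi Q_\ell.$$
For every $\ell'$ and $r\in I_{\ell'}$, the arithmetic–geometric mean inequality gives
$$Q_{\ell'}\le(1-y_{\ell'}(S))^{s_{\ell'}}\le(1-y_{\ell'}(S))^r.$$
Deleting repetitions only moves products up. The ranking drawn from $x$ therefore has mean value at least $\Phi(x)$.

*Step 2: a good point.* Extend the vectors of Proposition 1 to distributions $u_j$ by adding mass arbitrarily. Suppose a customer likes $o_{r^*}$ with $r^*\le k$. If index $\ell$ has positive weight for her, then every block $j$ with $s_j\le k$ satisfies $j\le\ell$. Hence $y_\ell(S)\ge1/((1+\eta)s_\ell)$ at $x=u$. Each $r\in I_\ell$ is at least $s_\ell/(1+\eta)$, so
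$$\Phi(u)\ge\big(1-e^{-1/(1+\eta)^2}\big)\mathrm{OPT}\ge(1-1/e-2\eta)\mathrm{OPT}.$$
By concavity, $x_j^*=(1-\eta)u_j+\eta/n$ satisfies $\Phi(x^*)\ge(1-1/e-3\eta)\mathrm{OPT}$.

*Step 3: the estimator.* Condition on the history and on $(\ell,\sigma)$. For $r\in I_\ell$ and $\sigma=0$, the first click is on the draw $d_r=i$ with probability
$$y_\ell(i)\,\mathbb E\big[\mathbf 1\{i\in S,\ k\ge r\}(1-y_\ell(S))^{r-1}\big].\tag{6}$$
For $\sigma=1$, replace $k\ge r$ by $k\ge r^+$. Blanking repeated draws does not affect these formulas, because the first liked draw is never a repetition. Subtracting the two cases and averaging over $\ell$ gives
$$\mathbb E\,\hat g_j(i)=\sum_{\ell\ge j}\frac{B_j}{s_\ell B_\ell}\sum_{r\in I_\ell}r\,\mathbb E\big[\mathbf 1\{i\in S,\ r\le k<r^+\}(1-y_\ell(S))^{r-1}\big]=\frac{\partial\Phi}{\partial x_j(i)}.$$

By (1), $r/B_\ell\le2/\eta$. Also $y_\ell(i)\ge\eta/n$, so $\nu|\hat g_j(i)|\le1$. Let $W=\sum_{j,i}x_j(i)\hat g_j(i)^2$. An update caused by a click on $i$ has
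$$W\le\frac{16J^2}{\eta^2}\sum_{j\le\ell}\frac{B_jx_j(i)}{s_\ell\,y_\ell(i)^2}=\frac{16J^2}{\eta^2y_\ell(i)}.$$
The probability in (6) is an upper bound for both values of $\sigma$. Using $y_\ell(S)\ge\eta|S|/n$, we obtain
$$\mathbb EW\le\frac{16J}{\eta^2}\,\mathbb E\sum_{r\le k}|S|\Big(1-\frac{\eta|S|}n\Big)^{r-1}=\frac{16Jn}{\eta^3}\,\mathbb E\Big[1-\Big(1-\frac{\eta|S|}n\Big)^k\Big]\le\frac{16Jn}{\eta^3}\mathrm{OPT}.$$
The last step holds because independent uniform draws hook with probability $\mathbb E[1-(1-|S|/n)^k]\le\mathrm{OPT}$.

*Step 4: convergence.* Index rounds by superscripts. Since $e^w\le1+w+w^2$ for $|w|\le1$, the logarithm of block $j$'s total unnormalized weight increases in each round by at most $\nu\langle z_j,\hat g_j\rangle+\nu^2\sum_iz_j(i)\hat g_j(i)^2$. This yields the exponential weights inequality
$$\sum_t\langle\hat g_j^t,u_j-z_j^t\rangle\le\frac{\ln n}\nu+\nu\sum_{t,i}z_j^t(i)\hat g_j^t(i)^2.$$
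Multiply by $1-\eta$ and sum over $j$. We have $x^*-x^t=(1-\eta)(u-z^t)$ and $(1-\eta)z^t\le x^t$. Concavity and Step 3 then give
$$\Phi(x^*)-\frac1{T_0}\sum_t\mathbb E\Phi(x^t)\le\frac{J\ln n}{\nu T_0}+\frac{16\nu Jn}{\eta^3}\mathrm{OPT}\le\frac\epsilon2+\eta\,\mathrm{OPT}.$$
A candidate thus has mean value at least $(1-1/e-4\eta)\mathrm{OPT}-\epsilon/2$, and Lemma 3 gives the guarantee. The $M$ executions and the selection step have the stated total length. □

### Proof of Theorem 3

Put $b=2\epsilon/\rho\le1/2$. In both constructions below, a customer likes nothing with probability $1-b$, and $\mathrm{OPT}=b$. A successful output must therefore have value at least $\rho b/2$.

*Dependence on $n$.* Let $L=\lfloor\log_2n\rfloor$. For each $\ell\in[L]$, create $2^{\ell-1}$ customer types, each with window $2^\ell$ and probability $b/(L2^{\ell-1})$. Each type likes one product, chosen independently and uniformly. Listing these products in increasing order of $\ell$ hooks every type.

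Fix a type at level $\ell$, with product $\xi$. Consider an auxiliary run with the same arrivals and random choices, except that this type likes nothing. This run is independent of $\xi$. The real run agrees with it until $\xi$ is shown within the window of a customer of this type. The real output can thus hook the type only if, in the auxiliary run, $\xi$ lies in one of those windows or in the top $2^\ell$ ranks of the output. This has probability at most
$$\Big(\frac{Tb}{L2^{\ell-1}}+1\Big)\frac{2^\ell}n.$$
Summing over types,
$$\frac{3\rho}8\le\frac{\mathbb EV(\tilde\pi)}b\le\frac{2Tb}{Ln}+\frac2L.$$
Once $L\ge16/\rho$, this gives $T\ge\rho^2nL/(16\epsilon)$.

*Dependence on $\delta$.* Take one type, with probability $b$, window $1$, and one uniformly chosen liked product $\xi$. Fix the algorithm's random choices. In the run with no clicks, let $t_i$ count the displays that rank $i$ first, and let $i_0$ be first in the output. If $\xi=i\ne i_0$, the algorithm fails with probability at least $(1-b)^{t_i}$. By convexity,
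$$\delta\ge\frac{n-1}n(1-b)^{T/(n-1)}\ge\frac12e^{-2bT/(n-1)}.$$
Hence $T\ge(n-1)\ln(1/(2\delta))/(2b)$. The larger of the two bounds proves the theorem. □

### Proof of Theorem 4

Define
$$C=\Big\lceil\ln\frac2\gamma\Big\rceil,\quad K=\Big\lfloor\Big(\frac n{128eC}\Big)^{2/3}\Big\rfloor,\quad m=CK,\quad a=\frac1K,\quad\lambda=1-a,\quad\theta=\sqrt a,\quad b=\frac{2\epsilon}\gamma.$$
Choose $\epsilon_0$ so that $b(C+1)\le1/2$. For large $n$ we have $m\le n/2$, $\theta<\gamma/2$, and $\lambda^{-m}\le\Lambda:=4^C$.

*Step 1: the instances.* For $X\subset[n]$ with $|X|\le m$, let $\mathcal D_X$ consist of the following customers.

- With probability $b$, the customer has window $n$. She likes each product outside $X$ independently with probability $a$, and likes nothing in $X$.
- For each $i\in X$, with probability $ba$, she likes only $i$, and $\Pr(k\ge r)=\lambda^{r-1}$ for $r\in[n]$.
- Otherwise she likes nothing.

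Set $f_i(\chi)=-p_i$ for $\chi\ne\emptyset$, so that nobody clicks twice. Given a ranking, let $N_r$ count the members of $X$ above rank $r$. The probability of a click at rank $r$ is
$$P_X(r)=\begin{cases}ba\lambda^{r-1}&\text{if rank $r$ holds a member of }X,\\ ba\lambda^{r-1-N_r}&\text{otherwise.}\end{cases}\tag{7}$$
The probability of no click is at least $1/2$. Define the weighted overlap
$$Z_X(\pi)=a\sum_{i\in X}\lambda^{(\pi(i)-1)/2}.$$

Every ranking has $V(\pi)\le b(1+Z_X(\pi))$. If $|X|=m$, ranking $X$ first shows that
$$\mathrm{OPT}\ge b(1-\lambda^m)+b(1-\lambda^{n-m})\ge2b(1-\gamma/2).$$
Hence $(\frac12+\gamma)\mathrm{OPT}-\epsilon\ge b(1+\gamma/2)$, and an output with $Z_X<\theta$ is a failure.

*Step 2: information about one product.* Fix $Y$ with $|Y|=m-1$ and a ranking $\pi$ with $Z_Y(\pi)<\theta$. Let $\xi\notin Y$ have rank $s$, and let $N_s$ count the members of $Y$ above it. By (7), $P_Y$ and $P_{Y\cup\{\xi\}}$ agree above rank $s$. They differ by at most

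- $ba\lambda^{s-1}\Lambda aN_s$ at rank $s$;
- $ba\lambda^{r-1}\Lambda a$ at each rank $r>s$;
- $ba\lambda^{s-1}\Lambda(C+1)$ on the outcome of no click, by summing the preceding bounds.

Bound the Kullback–Leibler divergence by the $\chi^2$ divergence. Using $P_{Y\cup\{\xi\}}(r)\ge ba\lambda^{r-1}$ and $b(C+1)\le1/2$, we get
$$\mathrm{KL}(P_Y\,\|\,P_{Y\cup\{\xi\}})\le b\Lambda^2a\lambda^{s-1}\big[(aN_s)^2+(C+2)a\big].$$
Expanding the square gives
$$\sum_sa\lambda^{s-1}(aN_s)^2\le a^2\sum_{i,i'\in Y}\lambda^{\max(\pi(i),\pi(i'))}\le Z_Y(\pi)^2<a.$$
There are at least $n/2$ choices of $\xi$. Averaging uniformly over them,
$$\mathbb E_\xi\,\mathrm{KL}(P_Y\,\|\,P_{Y\cup\{\xi\}})\le\frac{2b\Lambda^2(C+3)}{nK}.\tag{8}$$

*Step 3: stopping before the overlap is large.* Bound (8) requires a small overlap. We enforce this with a randomized stopping rule that is insensitive to any one product, in the spirit of the sparse vector technique (see Dwork and Roth 2014).

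Let $\pi_1,\dots,\pi_T$ be the learner's displays and $\pi_{T+1}$ its output. A *referee for $X$* inspects each $\pi_t$ before it is used, and stops the run with probability
$$\min\big\{1,\exp\big(K(Z_X(\pi_t)-\theta)\big)\big\}.$$
Let $\tau$ be the stopping time, with $\tau=\infty$ if there is no stop. If $\tau=\infty$, the output has $Z_X<\theta$ and the learner fails.

Draw a uniform $(m-1)$-set $Y$ and a uniform $\xi\notin Y$, and put $X=Y\cup\{\xi\}$. Consider three experiments:

- $\mathsf R$: customers from $\mathcal D_X$, with a referee for $X$;
- $\mathsf P$: customers from $\mathcal D_X$, with a referee for $Y$;
- $\mathsf Q$: customers from $\mathcal D_Y$, with a referee for $Y$.

Let $W=\lambda^{(\pi_\tau(\xi)-1)/2}$ if $\tau<\infty$, and $W=0$ otherwise. In $\mathsf R$, given $X$ and the run, $\xi$ is uniform in $X$. Thus
$$\mathbb E_{\mathsf R}\big[Z_X(\pi_\tau);\,\tau<\infty\big]=C\,\mathbb E_{\mathsf R}W.\tag{9}$$

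We have $Z_Y\le Z_X\le Z_Y+1/K$. Along any fixed run, each continuation is no more likely in $\mathsf R$ than in $\mathsf P$, and the final stop is at most $e$ times as likely. Therefore
$$\mathbb E_{\mathsf R}W\le e\,\mathbb E_{\mathsf P}W.\tag{10}$$

In $\mathsf Q$, the run is independent of $\xi$ given $Y$. Since $\sum_r\lambda^{(r-1)/2}\le2K$, we have $\mathbb E_{\mathsf Q}W\le4K/n$.

Every ranking actually shown in $\mathsf Q$ has $Z_Y<\theta$, and the learner and referee follow the same rules in $\mathsf P$ and $\mathsf Q$. The chain rule, the independence just noted, and (8) give
$$\mathrm{KL}(\mathsf Q\,\|\,\mathsf P)\le\frac{2Tb\Lambda^2(C+3)}{nK}.$$
Since $0\le W\le1$, the triangle inequality gives $\sqrt{\mathbb E_{\mathsf P}W}\le\sqrt{\mathbb E_{\mathsf Q}W}+\|\sqrt{\mathsf P}-\sqrt{\mathsf Q}\|_2$. The square of the last term is at most $\mathrm{KL}(\mathsf Q\|\mathsf P)$. Hence
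$$\mathbb E_{\mathsf P}W\le\frac{8K}n+\frac{4Tb\Lambda^2(C+3)}{nK}.\tag{11}$$

*Step 4: conclusion.* In $\mathsf R$, a stop with $Z_X<\theta/2$ has probability at most $(T+1)e^{-\sqrt K/2}$. For the other stops, apply Markov's inequality with (9)–(11):
$$\Pr_{\mathsf R}(\tau<\infty)\le(T+1)e^{-\sqrt K/2}+\frac{16eCK^{3/2}}n+\frac{8eC(C+3)\Lambda^2Tb}{n\sqrt K}.$$
The second term is at most $1/8$ by the choice of $K$. Suppose that
$$T\le\frac{n\sqrt K}{64eC(C+3)\Lambda^2b}.$$
Then the third term is at most $1/8$. The first tends to zero, because $\epsilon\ge1/n$ makes $T$ polynomial in $n$. For large $n$, the learner therefore fails with probability greater than $1/2$ on some $\mathcal D_X$. The displayed threshold is of order $n^{4/3}/\epsilon$. □

### Proof of Theorem 5

Choose a constant $K\ge3$ such that
$$(1-1/e+\gamma)(1-1/K)\ge1-(1-1/K)^K+\gamma/2,$$
and put $b=4\epsilon/\gamma$. Every customer has window $K$, has zero bias, and browses no further. She is *active* with probability $b$, and otherwise likes nothing.

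In the null instance, an active customer likes each product independently with probability $1/K$. In the planted instance, choose a uniform $K$-set $X$ and keep this rule outside $X$. Independently, within $X$ she likes:

- exactly one uniformly chosen product, with probability $1-1/K$;
- all products, with probability $1/K^2$;
- no product, otherwise.

Each member of $X$ is liked with probability $1/K$, and each pair with probability $1/K^2$. Call a display *revealing* if its top $K$ ranks contain at least three members of $X$. Every other display has the same click distribution in the two instances.

The planted instance has $\mathrm{OPT}\ge b(1-1/K)$. A non-revealing ranking has value
$$b\big(1-(1-1/K)^K\big)\le(1-1/e+\gamma)\mathrm{OPT}-2\epsilon.$$
A successful output must therefore be revealing.

Couple the two runs so that they agree until an active customer receives a revealing display. The null run is independent of $X$, and a fixed display is revealing with probability at most $\binom K3(K/n)^3\le K^6/n^3$. The expected number of active customers is at most $bT$. Counting the output as one further display, the success probability is at most $(bT+1)K^6/n^3$. For this to reach $3/4$, we need $T=\Omega(n^3/\epsilon)$. □
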